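# Skip-sampling without stationarity or mixing: three cycles are enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling theory for seasonal time series relies on weak dependence. We show that for second moments of Gaussian series this assumption can be removed. From the Fourier coefficients of the skip-sample statistics of McElroy and Politis we build a confidence interval that has its nominal coverage, in finite samples, for every centered periodically correlated Gaussian process. We then find what this guarantee costs when the series happens to have short memory. Three observed cycles give intervals of length $T^{-1/2}$, and $3-\delta$ cycles do not even give consistency. If the period is only known to be at most $D$, the optimal length is of order $T^{-1/2}+\sqrt{D\log T}/T$. The guarantee is asymptotically free if and only if $T/D\to\infty$ for a known period, and if and only if $T/(D\log T)\to\infty$ for an unknown one.

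## 1. Introduction

Politis and Romano (1994) showed that subsampling asks very little of the statistic. It does ask something of the series, namely that distant blocks be nearly independent. The same requirement runs through the literature on periodically correlated series; see Synowiecki (2007), Lenart et al. (2008), Dudek et al. (2014) and, for growing periods, Leśkow and Synowiecki (2010). It also underlies the self-normalization of Shao (2010) and the few-groups $t$-statistic of Ibragimov and Müller (2010).

Particular kinds of strong dependence can be accommodated, as in Politis et al. (2004) and Bai and Taqqu (2017). Uniform validity is more delicate, and negative results are given by Mikusheva (2007) and Preinerstorfer and Pötscher (2016). To see the difficulty, consider a periodic waveform with a random amplitude. Its cycles are identical, so their spread says nothing about sampling error.

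Frequency domain methods, from Franke and Härdle (1992) to Meyer et al. (2020), start from the weak correlation between Fourier ordinates of a stationary series. This fails when the covariance has period $b$, because frequencies differing by a multiple of $2\pi/b$ are then correlated (Gladyshev, 1961).

McElroy and Politis (2022) introduced *skip-sampling*, which recomputes a statistic on combs of frequencies, and studied it for weakly dependent stationary series. The teeth of their combs are $2\pi/b$ apart. A skip-sample therefore keeps together exactly the frequencies that a periodic covariance couples. This suggests that the method needs only invariance of the covariance under a shift by $b$.

We confirm this for Gaussian series. Theorem 1 gives finite-sample coverage with no condition on the dependence, either within or between cycles. Theorems 2 and 3 determine how many cycles are needed for such an interval to be short. With sample size $T$, the answers are as follows.

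| | Period known to be $D$ | Period unknown, at most $D$ |
|---|---|---|
| Optimal length, $T\le(3-\delta)D$ | bounded away from $0$ | bounded away from $0$ |
| Optimal length, $T\ge 3D$ | $T^{-1/2}$ | $T^{-1/2}+\sqrt{D\log T}/T$ |
| No asymptotic loss if and only if | $T/D\to\infty$ | $T/(D\log T)\to\infty$ |

The table refers to the average variance, and its lower bounds apply to all procedures. The upper bounds hold for any finite linear combination of average autocovariances.

Shifted copies of a statistic have served as replicates before. Subba Rao (2018) shifts in frequency under weak dependence, and Harris (2020) shifts in time to test independence of two series.

Section 2 gives the setup. Section 3 contains the method and its coverage, and Section 4 treats length and optimality.

## 2. Problem setup

### 2.1 Periodically correlated series

We observe $X_1,\dots,X_T$. Let $\mathcal P(d)$ be the class of all centered Gaussian processes with
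$$\mathbb E X_{s+d}X_{t+d}=\mathbb E X_sX_t\qquad\text{for all } s,t\in\mathbb Z .$$
Its members may have long memory or singular spectra, and need not be ergodic. For fixed reals $g_0,\dots,g_p$, set
$$W_t=\sum_{u=0}^p g_uX_tX_{t+u},\qquad S_t=\sum_{s=1}^tW_s,\qquad \theta=\mathbb E S_d/d .$$
Thus $\theta$ is the spectral mean of $g(\lambda)=\sum_u g_u\cos u\lambda$ under the time-averaged spectrum. It does not depend on which period of the process is used. We call $p=0$, $g_0=1$ the *variance case*.

Fix $\alpha\in(0,1/2)$, and let $z$ be the upper $\alpha/2$ normal quantile. We consider two sets of admissible periods:

- known period: $\mathcal D=\{D\}$, and we put $\ell=1$;
- unknown period: $\mathcal D=\{1,\dots,D\}$, and we put $\ell=\log T$.

**Definition 1.** An interval is *honest* if it covers $\theta$ with probability at least $1-\alpha$ under every process in $\mathcal P(d)$, for every $d\in\mathcal D$.

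The term is from Li (1989). As in Low (1997), we measure length on a smaller class. Fix a nonincreasing integrable function $\rho\ge0$ on $[0,\infty)$ with $\rho(0)\ge2$. The *short-memory class* $\mathcal S(d)$ consists of the members of $\mathcal P(d)$ with $|\mathbb E X_sX_t|\le\rho(|s-t|)$. None of our intervals uses $\rho$.

### 2.2 Skip-samples as lagged products

Suppose for the moment that $T=bq$. Let $\lambda_k=2\pi k/T$ and $I_T(\lambda)=T^{-1}|\sum_tX_te^{-it\lambda}|^2$. Consider the skip-sample statistics
$$\widehat\theta^{(j)}=b^{-1}\sum_{l=0}^{b-1}g(\lambda_{lq+j})\,I_T(\lambda_{lq+j}),\qquad j=1,\dots,q .$$
McElroy and Politis evaluate $g$ on the unshifted comb and reflect half of each comb; here the combs are left intact. If $\widetilde\gamma_u$ denotes the circular sample autocovariance, then
$$\frac1q\sum_{j=1}^q\widehat\theta^{(j)}e^{2\pi ihj/q}=\sum_{u=0}^pg_u\,\frac{\widetilde\gamma_{hb+u}+\widetilde\gamma_{hb-u}}2 .\tag{1}$$
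For $h=0$ this is the full-sample statistic. For other $h$ it is the same bilinear form, evaluated between the series and its shift by $hb$. By Parseval's identity, the empirical variance of the $\widehat\theta^{(j)}$ is the sum of the squares of (1) over $1\le h<q$.

We modify this variance in two ways. We use ordinary shifts in place of circular ones. We also downweight large $h$, which amounts to pooling adjacent skip-samples.

## 3. Honest skip-sampling: the method and its coverage

Let $\{\mathbf X_h\}_{h\in\mathbb Z}$ be any centered stationary Gaussian sequence in $\mathbb R^L$, and let $A$ be any symmetric $L\times L$ matrix. For a process in $\mathcal P(b)$ we take $\mathbf X_h=(X_{hb+1},\dots,X_{hb+L})'$. Put
$$B_h=\mathbf X_0'A\mathbf X_h,\qquad B_h^\sharp=\mathbf X_h'A\mathbf X_h,\qquad \sigma^2=\operatorname{Var}B_0 .$$
The $B_h$ are the noncircular versions of (1). For an integer $m\ge3$, define
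$$\widehat\sigma^2=\sum_{h=1}^{m-1}w_hB_h^2,\qquad w_h=\frac{4(1-h/m)}{m-2}.\tag{2}$$
This uses $L+(m-1)b$ observations. Note that $w_h\le12/m$ and $\sum_hw_h=2(m-1)/(m-2)\le4$.

In this section $C$ denotes an absolute constant. We use Theorem 8 of Carbery and Wright (2001) in the following form. If $Y$ is a polynomial of degree at most four in a log-concave random vector, and $\mathbb E|Y|>0$, then
$$P(|Y|\le\epsilon\,\mathbb E|Y|)\le C\epsilon^{1/4}.\tag{3}$$

**Proposition 1.** *We have $\operatorname{Var}B_h\le\sigma^2$ and $\sum_hw_h\operatorname{Var}B_h\ge\sigma^2$. Consequently $P(\widehat\sigma<\epsilon\sigma)\le C\sqrt\epsilon$ for all $\epsilon>0$.*

**Proof of Proposition 1.** Let $\mathcal H$ be the Gaussian Hilbert space spanned by the coordinates of all the $\mathbf X_h$. Let $U$ be the orthogonal operator that shifts $h$ by one. A centered quadratic form in elements of $\mathcal H$ can be written as $\sum_k\nu_k(Z_k^2-1)$, with $Z_k$ orthonormal. Its *kernel* is the symmetric operator $K=\sum_k\nu_kZ_k\otimes Z_k$. Its variance is $2\|K\|^2$, where $\|\cdot\|$ is the Hilbert–Schmidt norm.

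Let $M$ be the kernel of $B_0-\mathbb EB_0$. Then $B_h-\mathbb EB_h$ and $B_h^\sharp-B_0$ have the respective kernels
$$M_h=\tfrac12(U^hM+MU^{-h}),\qquad U^hMU^{-h}-M .$$
In particular $\|M_h\|\le\|M\|$. More precisely, $\|M_h\|^2=(c_0+c_h)/2$, where $c_h=\langle U^hMU^h,M\rangle$. The map $K\mapsto UKU$ is an isometry, so
$$0\le\frac1m\Big\|\sum_{h=0}^{m-1}U^hMU^h\Big\|^2=c_0+2\sum_{h=1}^{m-1}(1-h/m)\,c_h .$$
Since $\sum_{h=1}^{m-1}(1-h/m)=(m-1)/2$, it follows that
$$\sum_{h=1}^{m-1}(1-h/m)\|M_h\|^2\ge\frac{m-2}4\|M\|^2 .$$
This proves the second claim, and hence $\mathbb E\widehat\sigma^2\ge\sigma^2$. Now apply (3) to $\widehat\sigma^2$. $\Box$

By Proposition 1 and Chebyshev's inequality, $B_0\pm c\,\widehat\sigma$ covers $\mathbb EB_0$ with probability at least $1-\alpha$, for a constant $c$ depending only on $\alpha$. To use the normal quantile instead, we need a correction that is small for well-behaved data. Set
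$$G(\omega)=\frac1m\sum_{h=1}^{m-1}B_he^{ih\omega},\qquad 
\widehat R^2=\max_\omega|G(\omega)|^2+\frac1m\sum_{h=1}^{m-1}(B_h^\sharp-B_0)^2 .$$
The first term detects a dominant group of adjacent skip-samples. The second detects edge effects.

**Theorem 1.** *There is a constant $c_\alpha$, depending only on $\alpha$, such that the interval*
$$B_0\pm\big(z\,\widehat\sigma+c_\alpha\widehat R^{1/4}\,\widehat\sigma^{3/4}\big)\tag{4}$$
*covers $\mathbb EB_0$ with probability at least $1-\alpha$. This holds for every $m\ge3$, every $L$ and $A$, and every centered stationary Gaussian sequence $\{\mathbf X_h\}$.*

**Proof of Theorem 1.** The case $\sigma=0$ is trivial, so rescale $A$ to make $\sigma=1$. Define
$$r^2=\max_\omega\mathbb E|G(\omega)|^2+\frac1m\sum_{h=1}^{m-1}\mathbb E(B_h^\sharp-B_0)^2 .$$
Fixing $\omega$ at the maximizer shows that $\widehat R^2$ dominates a nonnegative quartic with mean $r^2$. By (3),
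$$P(\widehat R<\epsilon r)\le C\sqrt\epsilon .\tag{5}$$
Averaging over $\omega$ and using Proposition 1 gives $r^2\ge m^{-2}\sum_h\mathbb EB_h^2\ge1/(12m)$. Also, by the definition of $r$,
$$\frac1m\sum_{h=0}^{m-1}\|U^hMU^{-h}-M\|\le r.\tag{6}$$
We show that $r$ controls both the non-normality of $B_0$ and the fluctuation of $\widehat\sigma$.

*Step 1: no short arc carries much of $M$.* Complexify $\mathcal H$ and write $U=\int e^{i\lambda}\,d\Pi(\lambda)$. Divide the circle into $13m$ equal arcs $J_j$, each of length less than $1/(2m)$, and put $\Pi_j=\Pi(J_j)$. We claim that
$$\|\Pi_jM\|\le Cr\qquad\text{for all } j.\tag{7}$$
The operator $m^{-1}\sum_{h=1}^{m-1}e^{ih\omega}M_h$ has norm at most $r$. Adding the term $h=0$ changes it by at most $1/m\le Cr$. By (6), replacing each $MU^{-h}$ by $U^{-h}M$ changes it by at most $r$. Hence
$$\Big\|\Big(\int\phi_\omega\,d\Pi\Big)M\Big\|\le Cr,\qquad\text{where}\quad\phi_\omega(\lambda)=\frac1m\sum_{h=0}^{m-1}e^{ih\omega}\cos h\lambda .$$
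Nonnegativity of the Fejér kernel gives
$$\sum_{h=0}^{m-1}\cos^2h\omega\ge1+\sum_{h=1}^{m-1}(1-h/m)\cos^2h\omega\ge1+\frac{m-2}4\ge\frac m4 .$$
If $\omega$ is the center of $J_j$ and $\lambda\in J_j$, then $\Re\phi_\omega(\lambda)\ge\frac14-\frac m2|\lambda-\omega|\ge\frac18$. This proves (7).

*Step 2: normal approximation.* Let $\widetilde M=m^{-1}\sum_{h=0}^{m-1}U^hMU^{-h}$, so that $\|M-\widetilde M\|\le r$. The unitary map $K\mapsto UKU^{-1}$ preserves the space of operators of the form $\Pi_jK\Pi_k$. Its spectrum there lies in the closure of $\{e^{i(\lambda-\mu)}:\lambda\in J_j,\ \mu\in J_k\}$. The usual bound on the Dirichlet kernel therefore gives
$$\|\Pi_j\widetilde M\Pi_k\|\le\frac{C}{1+|j-k|}\,\|\Pi_jM\Pi_k\|,$$
where $|j-k|$ is circular distance. By Schur's test, the Cauchy–Schwarz inequality and (7),
$$\|\widetilde M\|_{op}\le\max_j\sum_k\|\Pi_j\widetilde M\Pi_k\|\le C\max_j\|\Pi_jM\|\le Cr .$$
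Thus $\|M\|_{op}\le Cr$. Applying the Berry–Esseen theorem to $B_0-\mathbb EB_0=\sum_k\nu_k(Z_k^2-1)$, we get
$$\sup_x|P(B_0-\mathbb EB_0\le x)-\Phi(x)|\le C\sum_k|\nu_k|^3\le Cr.\tag{8}$$

*Step 3: concentration of $\widehat\sigma$.* Write $\sqrt{w_h}B_h=\mu_h+\xi_h$ with $\mathbb E\xi_h=0$. Let $\Gamma$ be the covariance matrix of $\xi$. By Proposition 1, $1\le\operatorname{tr}\Gamma\le4$.

For a real unit vector $a$, put $\varphi(\lambda)=\sum_ha_h\sqrt{w_h}e^{ih\lambda}$. The kernel of $a'\xi$ is the symmetric part of $(\int\varphi\,d\Pi)M$. As in Gallagher's (1967) proof of the large sieve,
$$\sum_j\sup_{J_j}|\varphi|^2\le\frac{13m}{2\pi}\int|\varphi|^2+2\int|\varphi\varphi'|\le Cm\sum_ha_h^2w_h\le C .$$
Together with (7), this yields $\|\Gamma\|_{op}\le Cr^2$.

Next,
$$\operatorname{Var}|\xi|^2=2\operatorname{tr}\Gamma^2+\sum_{h,k}\operatorname{cum}(\xi_h,\xi_h,\xi_k,\xi_k).$$
A fourth cumulant of Gaussian quadratic forms is $8$ times a sum of six traces of products of the four kernels. Since $\|M_h\|_{op}\le\|M\|_{op}$, each cumulant above is at most $48w_hw_k\|M\|_{op}^2\|M\|^2$. Hence $\operatorname{Var}|\xi|^2\le Cr^2$.

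Now $\widehat\sigma^2=|\mu|^2+2\mu'\xi+|\xi|^2$ has mean at least $1+|\mu|^2$ and variance at most $Cr^2(1+|\mu|^2)$. For $r<1$, Chebyshev's inequality gives
$$P(\widehat\sigma<1-\sqrt r)\le Cr.\tag{9}$$

*Step 4: choice of $c_\alpha$.* Suppose $r\le1/4$. By (5) and (9), outside an event of probability $C\sqrt r$ we have $\widehat R\ge r^2$ and $\widehat\sigma\ge1-\sqrt r\ge1/2$. The half-length of (4) is then at least $z+(c_\alpha/2-z)\sqrt r$. By (8), the probability of noncoverage is at most
$$2\big\{1-\Phi\big(z+(c_\alpha/2-z)\sqrt r\big)\big\}+C_1\sqrt r$$
for an absolute constant $C_1$. Put $\kappa=C_1/\{2\Phi'(z+1)\}$ and $r_0=\min(1/4,\kappa^{-2})$. If $c_\alpha\ge2(z+\kappa)$ and $r\le r_0$, this bound is at most $\alpha$.

If $r>r_0$, then (5) and Proposition 1 show that the half-length is at least $c_\alpha\epsilon r_0^{1/4}$, outside an event of probability $C\sqrt\epsilon$. Choose $\epsilon$ so that $C\sqrt\epsilon\le\alpha/2$. Then enlarge $c_\alpha$ until $c_\alpha\epsilon r_0^{1/4}\ge\sqrt{2/\alpha}$, and apply Chebyshev's inequality to $B_0$. $\Box$

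**Remark 3.1.** Theorem 1 is dimension-free. It therefore covers season-specific covariances and cross-covariances of multivariate series. It also covers ratio parameters such as autocorrelations: take $A=A^{(1)}-\vartheta A^{(2)}$, and retain those $\vartheta$ for which (4) contains zero. We have not optimized $c_\alpha$, and the value produced by the proof is large.

## 4. How many cycles are needed?

From now on, constants may depend on $\alpha$, $g$ and $\rho$, but not on $T$, $D$ or the process.

### 4.1 Two preliminary results

Let $A_t$ be the symmetric matrix of the quadratic form $S_t$. It has order $t+p$, bandwidth $p$ and bounded entries. The statistics $B_h$ can be computed whether or not $b$ is a period.

**Proposition 2.** *Let $A=A_t/N$ with $N\ge T/8$. Let $b\ge\sqrt T$, $m\le\log^2T$ and $t+p+(m-1)b\le T$, with $T$ large. For $a\in\mathbb R^{m-1}$, put $Y=\sum_ha_h(B_h-\mathbb EB_h)$. The following hold uniformly over these choices, over $d$, and over $\mathcal S(d)$.*

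*(a) $\max_{h\ge1}|\mathbb EB_h|=o(T^{-1/2})$ and $\operatorname{Var}Y\le C|a|^2/T$.*

*(b) $P\big(Y>\sqrt{2u\operatorname{Var}Y}+Cu|a|\sqrt m/T\big)\le e^{-u}$ for all $u>0$.*

*(c) If $d$ divides $b$, then $\operatorname{Var}Y=\{\sigma^2/2+o(1/T)\}|a|^2$.*

**Proof of Proposition 2.** Since $\rho(x)=o(1/x)$, we have $|\mathbb EB_h|\le C\rho(b-p)=o(T^{-1/2})$.

The matrix of $\sum_ha_hB_h$ is a linear combination of shifted copies of $A$ with disjoint supports. Its Hilbert–Schmidt norm is at most $C|a|/\sqrt T$, and its operator norm is at most $C|a|\sqrt m/T$. The covariance matrix of the data has bounded operator norm, so the kernel $K$ of $Y$ obeys the same bounds. This gives (a). Part (b) follows from
$$P\big(Y>\sqrt{2u\operatorname{Var}Y}+2u\|K\|_{op}\big)\le e^{-u}.\tag{10}$$
This is Lemma 1 of Laurent and Massart (2000), whose proof applies to eigenvalues of either sign.

For (c), write $\gamma(s,v)=\mathbb EX_sX_v$. Then
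$$\operatorname{Cov}(B_h,B_k)=\sum A_{sv}A_{s'v'}\{\gamma(s,s')\gamma(v+hb,v'+kb)+\gamma(s,v'+kb)\gamma(v+hb,s')\}.$$
When $h=k$, the first products sum to $\sigma^2/2$. In every other product the two lags differ by at least $b-2p$, so one of them is at least $b/2-p$ in modulus. These products contribute at most $C\rho(b/2-p)/T=o(T^{-3/2})$ to each entry. The covariance matrix has fewer than $\log^2T$ rows, and (c) follows. $\Box$

The next result says how large a periodic component can hide in white noise. Its proof uses the second moment method, as in Ingster and Suslina (2003). Let $V_d$ be the $T\times T$ matrix with entries $\mathbf 1\{s\equiv t \bmod d\}$. For a known period, let $d=D$ and $\ell_D=1$. For an unknown period, let $d$ be uniform on the integers in $(D/2,D]$, and let $\ell_D=\log 2D$.

**Proposition 3.** *For each $\eta>0$ there is $\epsilon\in(0,1)$ with the following property. If $D\le T$ and $0\le a\le\epsilon\sqrt{D\ell_D}/T$, then the mixture over $d$ of $N(0,I+aV_d)$ has $\chi^2$-divergence at most $\eta$ from $N(0,(1+a)I)$.*

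**Proof of Proposition 3.** Put $K_d=a(V_d-I)/(1+a)$, and let $d'$ be an independent copy of $d$. Each row of $V_d-I$ contains at most $T/d$ ones. Therefore
$$\|K_d\|_{op}\le2\epsilon\sqrt{\ell_D/D}\le2\epsilon,\qquad 
\operatorname{tr}K_dK_{d'}\le\frac{a^2T^2}{\operatorname{lcm}(d,d')}\le\frac{4\epsilon^2\ell_D\gcd(d,d')}{D}.$$
It follows that $\|K_dK_{d'}\|^2\le C\epsilon^4\ell_D^2/D\le C\epsilon^4$. If $\|E\|_{op}\le1/2$, then $-\log\det(I-E)\le\operatorname{tr}E+\|E\|^2$. So for small $\epsilon$, Gaussian integration gives
$$1+\chi^2=\mathbb E\det(I-K_dK_{d'})^{-1/2}\le e^{C\epsilon^4}\,\mathbb E\exp\{2\epsilon^2\ell_D\gcd(d,d')/D\}.$$
For a known period, the last expectation is $e^{2\epsilon^2}$.

For an unknown period, $P(k\mid d)\le2/k$. Hence $\mathbb E\gcd(d,d')\le\sum_{k\le D}k(2/k)^2\le4(1+\log D)$. By convexity, the last expectation is at most
$$1+4D^{-1}(1+\log D)\{(2D)^{2\epsilon^2}-1\}.$$
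This tends to $1$ as $\epsilon\to0$, uniformly in $D$. $\Box$

### 4.2 The optimal length

For an honest interval, consider its largest expected length over all processes in $\mathcal S(d)$, $d\in\mathcal D$. Let $\mathcal L_T$ be the infimum of this quantity over all honest intervals.

**Theorem 2.** *The following hold for both known and unknown periods.*

*(a) If $T\ge3D+p$, then $\mathcal L_T\le C\,(T^{-1/2}+\sqrt{D\ell}/T)$.*

*(b) In the variance case, if $D\le T$, then $\mathcal L_T\ge c\,(T^{-1/2}+\sqrt{D\ell}/T)$ for some $c>0$.*

*(c) In the variance case, if $T<3D$, then $\mathcal L_T\ge c\min(1,\,3-T/D)$ for some $c>0$.*

**Proof of Theorem 2.** *Part (a), known period.* Put $n=\lfloor(T-p)/3\rfloor\ge D$. Every $d\le n$ has a multiple in $(n/2,n]$. Let $N$ be such a multiple of $D$, and take $A=A_N/N$, $b=N$ and $m=3$. Then $\mathbb EB_0=\theta$, so $B_0\pm c\,\widehat\sigma$ is honest for a suitable $c$, by Proposition 1. For length bounds it suffices to consider large $T$. Proposition 2(a) then gives $\mathbb E\widehat\sigma^2\le C/T$ on $\mathcal S(D)$.

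*Part (a), unknown period.* We first need a center that works for every period. For integers $N,N'\in(n/2,n]$, define
$$\Theta_{N,N'}=\frac1{NN'}\sum_{s=0}^{N-1}\sum_{t=0}^{N'-1}W_{1+s+t},\qquad 
\check\theta=\max_N\min_{N'}\Theta_{N,N'} .$$
Let the process be in $\mathcal P(d)$ with $d\le D$, and let $N^*\in(n/2,n]$ be a multiple of $d$. Since $\Theta$ is symmetric, $\check\theta$ lies between $\min_{N'}\Theta_{N^*,N'}$ and $\max_{N'}\Theta_{N^*,N'}$. Therefore
$$|\check\theta-\theta|\le\frac2n\sum_{t=0}^{n-1}\Big|\frac{S_{t+N^*}-S_t}{N^*}-\theta\Big| .$$
Each ratio has mean $\theta$. Its numerator equals $(S_{t+N^*}-S_{N^*})+S_{N^*}-S_t$, and the bracket has the law of $S_t$. With $\sigma_*=n^{-1}\max_{t\le n}(\operatorname{Var}S_t)^{1/2}$, we conclude that
$$\mathbb E|\check\theta-\theta|\le12\sigma_* .\tag{11}$$

Now set $m=\max\{3,\lfloor\min(n/D,\log T)\rfloor\}$ and $\bar b=\lfloor2n/(m-1)\rfloor\ge D$. Let $\widehat\sigma_*$ be the largest value of $\widehat\sigma$ over $A=A_t/n$ with $t\le n$, and over $b\in(\bar b/2,\bar b]$. This uses at most $3n+p\le T$ observations. One such $b$ is a multiple of $d$, so Proposition 1 gives $P(\widehat\sigma_*<\epsilon\sigma_*)\le C\sqrt\epsilon$. By (11) and Markov's inequality, $\check\theta\pm c\,\widehat\sigma_*$ is honest for some $c$ depending only on $\alpha$.

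To bound its length on $\mathcal S(d)$, apply Proposition 2(b) to each $a$ in a $\frac12$-net of the unit sphere, of size at most $5^m$. There are at most $T^2$ pairs $(b,t)$. A union bound and integration over $u$ give
$$\mathbb E\max_{b,t}\Big\{\sum_{h=1}^{m-1}(B_h-\mathbb EB_h)^2\Big\}^{1/2}\le C\sqrt{(m+\log T)/T}.$$
Using $w_h\le12/m$ and Proposition 2(a), we obtain
$$\mathbb E\widehat\sigma_*\le C\sqrt{(1+m^{-1}\log T)/T}\le C\,(T^{-1/2}+\sqrt{D\log T}/T).$$

*Part (b).* Take an honest interval whose expected length on the short-memory classes is at most $\mathcal L$. Gaussian white noises with variances $1$ and $1+\epsilon/\sqrt T$ are within $C\epsilon$ in total variation. For small $\epsilon$, the interval must contain both variances with probability bounded away from zero. Hence $\mathcal L\ge cT^{-1/2}$.

For the second term, put $\eta=(1-2\alpha)/4$. Draw $d$ as in Proposition 3. Draw $v_1,\dots,v_d$ independently from $N(0,\tau)$, extend them periodically, and let
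$$X_t=Z_t+\zeta v_t,\tag{12}$$
where $\zeta$ and the $Z_t$ are independent standard normal variables. Given $(d,v)$, this process lies in $\mathcal P(d)$ and has $\theta=1+d^{-1}\sum_{s\le d}v_s^2$. So the interval contains $\theta$ with probability at least $1-\alpha$.

Given $\zeta$ instead, the data follow the mixture of Proposition 3 with $a=\tau\zeta^2$. Choose $K$ with $P(\zeta^2>K)\le\eta$, and set $\tau=\epsilon\sqrt{D\ell_D}/(KT)$. For small $\epsilon$ and $\zeta^2\le K$, the mixture is within $\eta$ in total variation of white noise with variance $1+\tau\zeta^2\le2$. Under that white noise, with probability at least $1-\alpha-\eta$, the interval contains $1+\tau\zeta^2$ and has length at most $\mathcal L/\eta$.

Combining the two descriptions,
$$\eta=1-2\alpha-3\eta\le P\big(|1+\tau\zeta^2-\theta|\le\mathcal L/\eta\big)\le2\sqrt{\mathcal L/(\eta\tau)},\tag{13}$$
where the last step uses the independence of $\zeta$ and $\theta$. Thus $\mathcal L\ge c\sqrt{D\ell_D}/T$. If $D\ge\sqrt T$, then $\ell\le2\ell_D$. Otherwise $\sqrt{D\ell}/T\le CT^{-1/2}$. This proves (b).

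*Part (c).* Let $J=\{1\le s\le D:s+2D>T\}$ be the set of seasons observed at most twice. Then $\beta=|J|/D=\min(1,3-T/D)$. Let $\zeta$ now be circular complex normal with $\mathbb E|\zeta|^2=1$. Let the $v_s$ be complex, with all real and imaginary parts independent $N(0,\tau)$. For $1\le s\le D$ and $k\in\mathbb Z$, define
$$X_{s+kD}=Z_{s+kD}+\mathbf 1\{s\in J\}\,\Re(i^k\zeta v_s).$$
A shift by $D$ replaces $\zeta$ by $i\zeta$, which has the same law. So given $v$, the process lies in $\mathcal P(D)$, and $\theta$ is a function of $v$.

For $s\in J$, only $k=0$ and $k=1$ can be observed. Given $\zeta$, the variables $\Re(\zeta v_s)$ and $\Re(i\zeta v_s)$ are independent $N(0,\tau|\zeta|^2)$. So given $\zeta$, the observations are exactly independent normals with variances $1+\tau|\zeta|^2\mathbf 1\{s\in J\}$. If $\tau|\zeta|^2\le1$, this is the law of a sample from a member of $\mathcal S(D)$ with parameter $1+\beta\tau|\zeta|^2$.

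Fix $\tau$ so that $P(\tau|\zeta|^2>1)\le\eta$. Since $|\zeta|^2$ is standard exponential, the argument for (13) gives
$$\eta\le P\big(\big|1+\beta\tau|\zeta|^2-\theta\big|\le\mathcal L/\eta\big)\le2\mathcal L/(\eta\beta\tau).$$
Hence $\mathcal L\ge c\beta$. $\Box$

**Remark 4.1.** In part (c) the hidden component turns by a right angle in each cycle. Two cycles of it look independent, while the third is the negative of the first and reveals it. This matches the factor $m-2$ in (2). Note also from (11) that $\check\theta$ has error $O(T^{-1/2})$ under short memory. The logarithm in Theorem 2 is thus a cost of honest coverage, and point estimation does not pay it.

### 4.3 When honesty is free

Let $D=D_T\le T$. For a process in $\mathcal S(d)$, let $\overline W$ be the average of $W_t$ over all complete periods available, and put $\sigma_T^2=\operatorname{Var}\overline W$. We call a sequence of intervals *efficient* at the process if the intervals are contained in
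$$\overline W\pm\{z\sigma_T+o_P(T^{-1/2})\}.$$
The benchmark is the normal interval of an oracle who knows both $d$ and $\sigma_T$. The same definition applies along sequences of processes.

**Theorem 3.** *(a) If $D\ell/T\to0$, there are honest intervals that are efficient at every process in $\mathcal S(d)$, for every fixed $d$. For a known period, they are also efficient along every sequence of processes in $\mathcal S(D_T)$.*

*(b) In the variance case, if $D\ell/T\not\to0$, no sequence of honest intervals is efficient at standard Gaussian white noise.*

**Proof of Theorem 3.** *Part (a).* Put $x=T/\{\ell\max(D,\sqrt T)\}$ and $y=\min(x^{1/3},\log T)$. Both tend to infinity. Let $k$ be the largest integer with $k!\le y$, and set
$$m=\lfloor\ell y\rfloor,\qquad b(d)=k!\,d\,\lceil\sqrt T/d\rceil\quad(d\in\mathcal D).$$
There are at most $e^\ell$ candidates $b=b(d)$. Uniformly over them, $b\ge\sqrt T$ and $mb=o(T)$. Also $m\le\log^2T$ and $m/\ell\to\infty$.

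For each candidate, let $N$ be the largest multiple of $b$ with $N+p+(m-1)b\le T$, and form (4) with $A=A_N/N$. Our interval is the convex hull of these intervals. For the finitely many $T$ at which the construction is undefined, we use $\mathbb R$. Honesty follows from Theorem 1, applied to the candidate belonging to the true period.

For the processes in the statement, every candidate is a period once $T$ is large. We establish three estimates, each uniform over the candidates.

First, increments of $S_t-\mathbb ES_t$ over $j$ steps are Gaussian quadratic forms with variance at most $Cj$. Their fourth moments are therefore at most $Cj^2$. By the maximal inequality of Móricz (1976), the largest increment within a given range of length $j$ is $O_P(\sqrt j)$. The averages $\overline W$, $B_0$ and $B_h^\sharp$ all have mean $\theta$. Their windows start within $o(T)$ of $0$ and end within $o(T)$ of $T$. Hence
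$$B_0-\overline W=o_P(T^{-1/2}),\qquad\max_h|B_h^\sharp-B_0|=o_P(T^{-1/2}),\qquad\sigma^2=\sigma_T^2+o(1/T).$$

Second, Bernstein's inequality for trigonometric polynomials shows that $\max_\omega|G(\omega)|$ is at most twice the maximum over $13m$ equally spaced points. Apply Proposition 2(a,b) at these points, with $a_h=\pm m^{-1}\cos h\omega$ or $\pm m^{-1}\sin h\omega$, and with $u=\ell+2\log m=o(m)$. A union bound gives $\max_\omega|G(\omega)|=o_P(T^{-1/2})$. Thus $\widehat R=o_P(T^{-1/2})$.

Third, we show that $\widehat\sigma\le\sigma_T+o_P(T^{-1/2})$. By Proposition 2(a), it suffices to bound $|\xi|$, where $\xi_h=\sqrt{w_h}(B_h-\mathbb EB_h)$. Fix $\epsilon>0$ and put $v=\sigma_T^2+\epsilon/T$. Let $Y=\sum_hZ_h\xi_h$, with $Z_h$ independent standard normals that are independent of the data.

Since $\sum_hw_h\to2$, inequality (10) gives $\sum_hw_hZ_h^2\le2(1+\epsilon)$ except with probability $e^{-u}$. Here $u=\kappa m$ for some $\kappa=\kappa(\epsilon)>0$. Conditioning on the $Z_h$ and using Proposition 2(b,c), we get, for large $T$,
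$$P\big(Y>\sqrt{2u(1+2\epsilon)v}\big)\le2e^{-u}.$$
Given the data, however, $Y$ is $N(0,|\xi|^2)$. With $\beta=(1+2\epsilon)/(1+3\epsilon)<1$, it follows that
$$P\big(|\xi|^2>(1+3\epsilon)v\big)\le\frac{2e^{-u}}{1-\Phi(\sqrt{2u\beta})}=e^{-(1-\beta+o(1))\kappa m}.$$
This is $o(e^{-\ell})$, so a union bound over the candidates applies. Since $T\sigma_T^2\le C$ and $\epsilon$ is arbitrary, the third estimate follows. Substituting the three estimates in (4) proves (a).

*Part (b).* Pass to a subsequence on which $D\ell/T$ is bounded away from zero. There $D\to\infty$, and $D\ell_D/T\ge\delta$ for some $\delta>0$. Use the process (12) with $\tau=\kappa/\sqrt T$, where $\kappa>0$ is small and fixed.

Take $\epsilon$ from Proposition 3 with $\eta=1$. For each fixed $\zeta$ with $\zeta^2\le\epsilon\sqrt\delta/\kappa$, the conditional law of the data is contiguous to $N(0,(1+\tau\zeta^2)I)$, and hence to $N(0,I)$. If the intervals were efficient at white noise, then under these conditional laws they would still lie in
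$$T^{-1}\sum_tX_t^2\pm\{z\sqrt{2/T}+o_P(T^{-1/2})\}.$$

Both $T^{-1}\sum_{t\le T}v_t^2$ and $\theta-1$ equal $\tau\{1+o_P(1)\}$. The cross term $T^{-1}\sum_tZ_tv_t$ is $o_P(T^{-1/2})$. Therefore
$$\sqrt{T/2}\,\Big(T^{-1}\sum_tX_t^2-\theta\Big)\Longrightarrow Z+\kappa(\zeta^2-1)/\sqrt2,$$
with $Z$ standard normal and independent of $\zeta$. The upper limit of the coverage, averaged over $(d,v)$, is thus at most
$$P(\zeta^2>\epsilon\sqrt\delta/\kappa)+P\big(|Z+\kappa(\zeta^2-1)/\sqrt2|\le z\big)\le2e^{-c_1/\kappa}+1-\alpha-c_2\kappa^2,$$
where $c_1,c_2>0$ do not depend on $\kappa$. For small $\kappa$ this is below $1-\alpha$, which contradicts honesty. $\Box$

**Remark 4.2.** The coverage of the two intervals in Theorem 2(a) extends beyond Gaussian series. Let $X_t=\sum_j\psi_{t,j}e_j$ have periodic covariance, where the $e_j$ are independent, standardized and log-concave. For symmetric $K$,
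$$\operatorname{Var}(e'Ke)=2\sum_{j\ne k}K_{jk}^2+\sum_j\operatorname{Var}(e_j^2)K_{jj}^2 .$$
Standardized log-concave laws have uniformly bounded densities and fourth moments, so $\operatorname{Var}(e_j^2)$ lies between positive absolute constants. Every variance in Proposition 1 and in (11) is therefore within a constant factor of its Gaussian counterpart. The sample is log-concave, so (3) still applies. A larger $c$ thus gives coverage for all such series, trispectrum term included. We make no efficiency claim for them.

**Remark 4.3.** Some restriction on the mean is unavoidable. If arbitrary seasonal means are allowed, the component $\zeta v_t$ in (12) cannot be distinguished from a mean, whatever its size. When the period $D$ is known, the results apply to the seasonal differences $X_t-X_{t-D}$, which are centered.
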